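# Global Optimality in Federated Meta Learning: Exact Approximation Thresholds for MAML and Distributionally Robust MAML

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well model-agnostic meta learning (MAML) can be solved globally when the task losses are nonnegative, convex and $L$-smooth. For $K$ adaptation steps of size $\eta<1/L$, the best approximation ratio attainable efficiently is exactly
$$R=\frac{(1-\eta L)^{-2K}}{1+2K\eta L},$$
for both the average and the worst-task objective. A Hessian-free federated algorithm attains this ratio, up to an additive $\epsilon$, in $O(1/\sqrt\epsilon)$ rounds. Every smaller ratio is NP-hard, and requires a number of oracle queries and of communicated bits that is exponential in the dimension. For the KL-regularized robust MAML problem of Huang and Li on $n$ devices, the best ratio is $\Theta(n^{1-1/R})$. We also find the exact number of extra adaptation steps that an efficient algorithm needs in order to match the global optimum. The proofs rest on two results. The loss after gradient descent lies between two Moreau envelopes, and any gap between MAML and its envelope surrogate can be converted into a hardness result with the same gap.

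## 1 Introduction

This paper asks how close an efficient algorithm can come to the global minimum of the compositional problem
$$\min_{w\in\mathbb R^d}J^K(w):=\Phi_\gamma\big(F_1^K(w),\dots,F_n^K(w)\big),\qquad \Phi_\gamma(z)=\gamma\log\Big(\frac1n\sum_{i=1}^ne^{z_i/\gamma}\Big).\tag{1}$$
Device $i$ holds a loss $f_i$, and $F_i^K(w)=f_i(x_K)$ is its loss after the adaptation
$$x_0=w,\qquad x_{k+1}=x_k-\eta\nabla f_i(x_k).\tag{2}$$
We allow $\gamma\in[0,\infty]$, with $\Phi_0$ the maximum and $\Phi_\infty$ the average.

Huang and Li [1] introduced (1), with $K=1$, as an application of compositional federated learning (FL). Their convergence theorem bounds the gradient of the objective. The purpose of the model, however, is an initialization from which the devices adapt well, and that concerns the value of the objective. Convexity of the tasks does not connect the two, because $F_i^K$ need not be convex when $f_i$ is.

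We settle the question for smooth convex tasks. The algorithm may use $N\ge K$ adaptation steps while competing with the best initialization for $K$ steps, and $N=K$ is the usual problem. For $\eta L<1$, the answer is governed by
$$R:=\max\Big\{1,\ \frac{(1-\eta L)^{-2K}}{1+2N\eta L}\Big\}.\tag{3}$$

### 1.1 Applications

**1). MAML and Personalized Federated Learning.** For $\gamma=\infty$, problem (1) is MAML [2]. With one task per device it is also a standard model of personalized FL [3]. When $N=K$ we always have $R>1$, and $R=1+K(2K+1)(\eta L)^2+O((\eta L)^3)$ for fixed $K$.

**2). Distributionally Robust MAML.** For $\gamma=0$, problem (1) is task-robust MAML [4]. For $0<\gamma<\infty$, it is the version in which the adversary's weights pay a KL penalty [1, Lemma 1]. This objective lies between the average and the maximum, but for large $n$ it is harder to approximate than either.

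| Objective | Best efficient ratio | $N=K=1$, $\eta=1/(2L)$ |
|---|---|---|
| Average, $\gamma=\infty$ | exactly $R$ | $2$ |
| Worst task, $\gamma=0$ | exactly $R$ | $2$ |
| KL-robust, $0<\gamma<\infty$ | $\Theta(n^{1-1/R})$ | $\Theta(\sqrt n)$ |

### 1.2 Contributions

1. We bound the loss after gradient descent from both sides by Moreau envelopes (Lemmas 1 and 2). This gives a first-order federated algorithm with a global guarantee for every $\gamma$, also under stochastic adaptation (Theorem 1).
2. We prove that the envelope value is a computational barrier. Any instance can be hidden in a larger one whose MAML optimum is essentially as good, but on which beating the original envelope value is intractable (Theorem 2). The query and communication bounds are unconditional.
3. We derive the thresholds in the table (Theorems 3 and 4).
4. We show that the global $K$-step optimum can be matched efficiently exactly when $1+2N\eta L\ge(1-\eta L)^{-2K}$ (Corollary 2). For $K=1$ and $\eta L\le0.35$, one extra step suffices.
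5. We show that local minima of the MAML objective carry no approximation guarantee, even for convex tasks in the plane (Corollary 1).

## 2 Related Works

We review the three lines of work closest to our results.

### 2.1 Federated Learning

Worst-device training was proposed in [5]. For convex losses without adaptation, Lan and Zhang [6] obtained optimal round complexity by letting the server minimize a risk measure of linearized losses. Our server uses this idea within a standard accelerated scheme [7].

Minimizing Moreau envelopes of the local losses is an established method for personalization [8] and meta learning [9], [10]. Our contribution is to compare that method with the global optimum of (1), and to prove that with envelope parameter $2N\eta$ its guarantee is optimal.

### 2.2 Exact Rates and Hardness in Optimization

Drori and Teboulle [11] found the exact worst-case rate of gradient descent; see also [12]. Our upper bound on the adapted loss recovers that rate, and we regard it as known in substance. Its logarithmic noise term is familiar from last-iterate analyses [13]. The lower bound on the adapted loss is the new inequality.

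Our reductions use a hidden direction [14], set disjointness encoded by convex sets as in [15], and maximum cut. The plan of converting any gap instance into a hardness result follows Raghavendra [16] and Vondrák [17], who carried it out for discrete problems by different constructions.

### 2.3 Model-Agnostic Meta Learning

Most analyses of MAML establish stationarity [1], [3], [18], [19]. Finn et al. [20] prove convexity of the one-step objective for strongly convex tasks with bounded gradients and Lipschitz Hessians. Their admissible step size vanishes with the strong convexity constant. Wang et al. [21] bound the optimality gap of a stationary point by a function approximation error. Mishchenko et al. [22] point out that the MAML objective can be nonconvex and nonsmooth, and analyze first-order MAML on the envelope objective instead. We know of no earlier approximation threshold for MAML with convex tasks.

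**Notations.** The norm $\|\cdot\|$ is Euclidean, and $L$-smooth means having an $L$-Lipschitz gradient. The Moreau envelope of $f$ is
$$M_af(w)=\min_x\Big\{f(x)+\frac1{2a}\|x-w\|^2\Big\},$$
and the minimizer is the *proximal point* of $w$. The function $\Phi_\gamma$ is convex, coordinatewise nondecreasing, and at least the average. It satisfies $\Phi_\gamma(0)=0$ and $\Phi_\gamma(z+t\mathbf 1)=\Phi_\gamma(z)+t$.

## 3 Federated Meta Learning with Envelopes

Algorithm 1 minimizes the convex surrogate
$$\Psi(w)=\Phi_\gamma\big(M_\lambda f_1(w),\dots,M_\lambda f_n(w)\big),\qquad \lambda=2N\eta,\tag{4}$$
over the ball $\mathcal W=\{w:\|w\|\le D\}$. Write $\beta=L/(1+\lambda L)$.

---
**Algorithm 1** Envelope Federated Learning (EnvFedL)

1. **Input:** number of rounds $S$, synchronization gap $\tau$, radius $D$. Set $w_0=v_0=0$.
2. **For** $s=0,\dots,S-1$:
   - The server sets $\theta_s=2/(s+2)$ and broadcasts $z_s=(1-\theta_s)w_s+\theta_sv_s$.
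   - Device $i$ starts from $x=z_s$ and performs $\tau$ local steps
   $$x\leftarrow x-\frac{x-z_s+\lambda\nabla f_i(x)}{1+\lambda L}.$$
   - Device $i$ returns the coefficients of the affine function
   $$m_s^i(w)=f_i(x)+\langle\nabla f_i(x),w-x\rangle-\tfrac\lambda2\|\nabla f_i(x)\|^2.$$
   - With $m_s=(m_s^1,\dots,m_s^n)$, the server computes
   $$v_{s+1}=\arg\min_{v\in\mathcal W}\Big\{\Phi_\gamma\big(m_s((1-\theta_s)w_s+\theta_sv)\big)+\beta\theta_s^2\|v-v_s\|^2\Big\}$$
   and $w_{s+1}=(1-\theta_s)w_s+\theta_sv_{s+1}$.
3. **Output:** $w_S$.
---

Affine losses explain the choice of $\lambda$. On a loss with slope $u$, adaptation gains $N\eta\|u\|^2$ and the envelope gains $\lambda\|u\|^2/2$. The two agree when $\lambda=2N\eta$.

Each device sends $d+1$ numbers per round. The server solves an explicit strongly convex program, which for $\gamma=\infty$ reduces to averaging and projection.

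## 4 Theoretical Analysis

We begin with a one-step inequality, then analyze Algorithm 1, and then prove that its guarantee cannot be improved.

Replacing $f_i,\eta,\gamma$ by $f_i/L,\eta L,\gamma/L$ leaves the adaptation trajectories unchanged and divides all objectives by $L$. We therefore take $L=1$ in the proofs, except in that of Theorem 1.

### 4.1 A Key Lemma

We use the following standard facts [23]. A convex $f$ is $1$-smooth if and only if $f=M_1\phi$ for a proper closed convex $\phi$, and then $M_af=M_{1+a}\phi$. The function $M_a\phi$ is convex and $(1/a)$-smooth, and has the same infimum as $\phi$. If $p$ is the proximal point of $x$, then
$$u:=\nabla M_a\phi(x)=(x-p)/a\in\partial\phi(p).$$
Consequently, the affine function $\ell=\phi(p)+\langle u,\cdot-p\rangle$ satisfies
$$\ell\le\phi,\qquad M_a\ell=\ell-\tfrac a2\|u\|^2\ \text{ is the tangent of }M_a\phi\text{ at }x.\tag{5}$$

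**Lemma 1.** *Let $f=M_1\phi$, $0<\eta<1$ and $x^+=x-\eta\nabla f(x)$. For every $a\ge1$,*
$$M_{a/(1-\eta)^2}\,\phi(x)\ \le\ M_a\phi(x^+)\ \le\ M_{a+2\eta}\,\phi(x).$$

*Proof.* Put $q=1-\eta$, $g=\nabla f(x)$ and $p=x-g$. Then $g\in\partial\phi(p)$ and $x^+=p+qg$. Put $u=\nabla M_a\phi(x^+)$ and $z=x^+-au$, so that $u\in\partial\phi(z)$. Finally, put $v=z-p=qg-au$.

For the left inequality, take $\theta=(a-q)/(a-q^2)\in(0,1)$, which satisfies $a(1-\theta)+q^2\theta=q$. Convexity and $\phi(p)\le\phi(z)-\langle g,v\rangle$ give
$$\phi(p+\theta v)\le\phi(z)-(1-\theta)\langle g,v\rangle.$$
Using $p+\theta v$ as a candidate in the envelope at $x$, we obtain
$$\begin{aligned}
M_{a/q^2}\phi(x)&\le\phi(z)-(1-\theta)\langle g,v\rangle+\frac{q^2}{2a}\|g-\theta v\|^2\\
&=\phi(z)+\frac1{2a}\Big(q^2\|g\|^2-2q\langle g,v\rangle+q^2\theta^2\|v\|^2\Big)\\
&\le\phi(z)+\frac1{2a}\|qg-v\|^2=M_a\phi(x^+).
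\end{aligned}$$

For the right inequality, monotonicity of $\partial\phi$ gives
$$0\le\langle u-g,v\rangle=(a-q)\langle g-u,u\rangle-q\|g-u\|^2.$$
Hence $\langle g,u\rangle\ge\|u\|^2$. Let $\ell$ be the minorant (5) associated with $M_a\phi$ at $x^+$. Then
$$M_{a+2\eta}\phi(x)\ge\ell(x)-\frac{a+2\eta}2\|u\|^2=M_a\phi(x^+)+\eta\langle g,u\rangle-\eta\|u\|^2\ge M_a\phi(x^+).\qquad\square$$

### 4.2 Some Mild Assumptions

**Assumption 1.** Each $f_i$ is nonnegative, convex and $L$-smooth.

**Assumption 2.** We have $0<\eta L<1$ and $N\ge K\ge1$.

The upper bound also covers few-shot adaptation. There, $\nabla f_i(x_k)$ in (2) is replaced by $\nabla f_i(x_k)+\xi_k$, and $F_i^K(w)=\mathbb Ef_i(x_K)$.

**Assumption 3.** Conditionally on the past, $\mathbb E\xi_k=0$ and $\mathbb E\|\xi_k\|^2\le\sigma^2$.

We do not assume strong convexity, Lipschitz Hessians, or any similarity between devices. During training, a device can evaluate its own $f_i$ and $\nabla f_i$. Define
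$$\nu=\frac{L\eta^2\sigma^2}2\sum_{j=0}^{N-1}\frac1{1+2j\eta L},$$
which vanishes for the exact adaptation (2).

### 4.3 Convergence Analysis

**Lemma 2.** *Under Assumptions 1–3, let $\Lambda=((1-\eta L)^{-2K}-1)/L$. At every point,*
$$M_\Lambda f_i\le F_i^K,\qquad F_i^N\le M_\lambda f_i+\nu,\qquad M_\lambda f_i\le R\,F_i^K.$$

*Proof.* Write $f_i=M_1\phi$ with $\phi\ge0$, and let $x_k^+=x_k-\eta\nabla f_i(x_k)$. Let $\mathbb E_k$ denote expectation given the past.

Set $a_k=(1-\eta)^{-2(K-k)}$. Jensen's inequality and Lemma 1 give
$$\mathbb E_kM_{a_{k+1}}\phi(x_{k+1})\ge M_{a_{k+1}}\phi(x_k^+)\ge M_{a_k}\phi(x_k).$$
Since $a_K=1$ and $a_0=1+\Lambda$, the first claim follows.

Set $b_k=1+2\eta(N-k)$. Smoothness and Lemma 1 give
$$\mathbb E_kM_{b_{k+1}}\phi(x_{k+1})\le M_{b_{k+1}}\phi(x_k^+)+\frac{\eta^2\sigma^2}{2b_{k+1}}\le M_{b_k}\phi(x_k)+\frac{\eta^2\sigma^2}{2b_{k+1}}.$$
Summing over $k<N$ proves the second claim.

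Finally, $M_a\phi$ is nonincreasing in $a$. On the other hand, $aM_a\phi(w)=\min_x\{a\phi(x)+\frac12\|x-w\|^2\}$ is nondecreasing in $a$, because $\phi\ge0$. Therefore
$$M_{1+\lambda}\phi\le\max\Big\{1,\frac{1+\Lambda}{1+\lambda}\Big\}M_{1+\Lambda}\phi=R\,M_\Lambda f_i\le R\,F_i^K.\qquad\square$$

For $\sigma=0$, the first inequality is an equality for $\frac L2\|x\|^2$, and the second is an equality for a loss that is affine on a large enough region. So neither envelope parameter can be improved.

**Theorem 1.** *Under Assumptions 1–3, let $G=\max_i\|\nabla f_i(0)\|+LD$ and $\tau\ge(1+\lambda L)\log(\lambda GS^{3/2}/D)$. For every $\gamma\in[0,\infty]$, Algorithm 1 satisfies*
$$\begin{aligned}J^N(w_S)&\le\min_{w\in\mathcal W}\Psi(w)+\nu+\frac{5\beta D^2}{S^2}\\&\le\inf_{w\in\mathcal W}\Phi_\gamma\big(RF_1^K(w),\dots,RF_n^K(w)\big)+\nu+\frac{5\beta D^2}{S^2}.\end{aligned}$$

*Proof.* The residual $r=x-z_s+\lambda\nabla f_i(x)$ is the gradient of a $1$-strongly convex, $(1+\lambda L)$-smooth function of $x$. The local update is thus a contraction with factor $1-1/(1+\lambda L)$. Its steps are proportional to $r$, so $\|r\|$ shrinks by that factor each time. Initially $\|r\|\le\lambda G$, since $z_s\in\mathcal W$. After $\tau$ steps, $\|r\|^2\le D^2/S^3$.

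The final $x$ is the exact proximal point of $z_s+r$. Hence $m_s^i$ is the tangent at $z_s+r$ of the $\beta$-smooth convex function $M_\lambda f_i$. By the properties of $\Phi_\gamma$,
$$\Phi_\gamma(m_s(w))\le\Psi(w)\le\Phi_\gamma(m_s(w))+\beta\|w-z_s\|^2+\beta D^2/S^3.\tag{6}$$

Let $\bar w$ minimize $\Psi$ on $\mathcal W$, and put $\Delta_s=\Psi(w_s)-\Psi(\bar w)\ge0$. Apply the right side of (6) at $w_{s+1}$, noting that $w_{s+1}-z_s=\theta_s(v_{s+1}-v_s)$. Compare $v_{s+1}$ with $\bar w$ using strong convexity of the server's program. Then apply the left side of (6) and convexity of $\Psi$. This gives
$$\Delta_{s+1}\le(1-\theta_s)\Delta_s+\beta\theta_s^2\big(\|\bar w-v_s\|^2-\|\bar w-v_{s+1}\|^2\big)+\beta D^2/S^3.$$
Divide by $\theta_s^2$ and sum, using $\theta_0=1$ and $(1-\theta_s)/\theta_s^2\le1/\theta_{s-1}^2$. We obtain
$$\Delta_S\le\beta\theta_{S-1}^2D^2+\beta D^2/S^2\le5\beta D^2/S^2.$$
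Both claims now follow from Lemma 2. $\square$

**Remark 1.** An optimization error of $\epsilon$ takes $O(1+\sqrt{\beta D^2/\epsilon})$ rounds, independently of $\gamma$, $n$ and $d$. Errors from rounding the messages, or from solving the server's program inexactly, add to the last term of the recursion. Inverse-polynomial precision therefore suffices, and the total time and communication are polynomial.

### 4.4 Hardness Analysis

From now on $\sigma=0$. Fix $n,L,\eta,K,N,\gamma$ satisfying Assumption 2. Fix also any *base instance* $f_1,\dots,f_n$ on $\mathbb R^{d_0}$ satisfying Assumption 1, and any point $w^*$. Put
$$J_*=J^K(w^*),\qquad\Psi_*=\inf_{\mathbb R^{d_0}}\Psi.$$
Tildes denote quantities of a new instance. A *local query* at a point returns any information determined by the losses in an arbitrarily small neighborhood of that point, such as values and derivatives.

**Theorem 2.** *Let $0<2\delta<\Psi_*-J_*$. Consider $n$ tasks on $\mathbb R^{d_0+m}$ that satisfy Assumption 1, with the promise that $\tilde J^K(w)\le J_*+\delta$ for some $\|w\|\le D$. Then finding a point with $\tilde J^N<\Psi_*-\delta$ is hard in each of the following senses.*

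*(a) A randomized algorithm that succeeds with probability $2/3$ needs at least $\frac23e^{m/8}-1$ local queries.*

*(b) If $f_n\equiv0$ in the base instance, a randomized federated protocol that succeeds with probability $2/3$ communicates $\Omega(e^{m/8})$ bits. This holds even if each device knows its entire loss and computation is free.*

*(c) The problem is NP-hard when the losses are given as Moreau envelopes of explicit convex piecewise linear functions.*

*The hard tasks have a Lipschitz constant independent of $m$. The radius $D$ is independent of $m$ in (a) and (b), and polynomial in $m$ in (c).*

The construction adds variables $y\in\mathbb R^m$ along which the losses vary very slowly. At a special value of $y$, the new tasks reproduce the base trajectories. At other values, they are either large or expose only tangent planes, on which adaptation gains no more than the envelope does.

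**Construction.** Translate so that $w^*=0$, and write $f_i=M_1\phi_i$. We will choose a small $\alpha\in(0,1)$ and then a large $A$. Put
$$B=n\Psi_*+1,\qquad\mathcal X=\{x\in\mathbb R^{d_0}:\|x\|_\infty\le B/\alpha\}.$$
Let $\bar x$ minimize $\Psi$ on $\mathcal X$. Use (5) to choose two kinds of affine minorants of $\phi_i$.

- Choose $\ell_i$, with slope $u_i$, so that $M_{1+\lambda}\ell_i$ is tangent to $M_\lambda f_i$ at $\bar x$.
- For $0\le k\le K$, choose $c_{i,k}$ so that $M_1c_{i,k}$ is tangent to $f_i$ at the $k$-th adaptation iterate from $0$. Put $c_i=\max_kc_{i,k}$.

Let $h,P:\mathbb R^m\to\mathbb R$ be convex and $1$-Lipschitz with $P\ge0$, and let $\kappa>0$. A *witness* is a point where $h=P=0$. A *near witness* is a point where $h>-\kappa$ and $P<\kappa$.

Writing $\hat y=\alpha\kappa y/A$, define
$$\tilde\phi_i(x,y)=\max\Big\{Q_i(x,y),\ \ell_i(x),\ c_i(x)+\frac A\kappa h(\hat y)\Big\},\qquad\tilde f_i=M_1\tilde\phi_i,\tag{7}$$
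where $Q_i=0$ for $i<n$, and
$$Q_n(x,y)=\max\Big\{\alpha\|x\|_\infty,\ \frac A\kappa P(\hat y)\Big\}.$$
If $f_n\equiv0$, use $\tilde\phi_n=Q_n$ instead. In either case, the new tasks satisfy Assumption 1.

Since $M_\lambda f_i$ is nonnegative and $1$-smooth, $\|u_i\|^2\le2M_\lambda f_i(\bar x)\le2n\Psi(0)$. The functions $Q_i$ and $\frac A\kappa h(\hat y)$ are $\alpha$-Lipschitz in $(x,y)$. So all three branches of (7) are $H$-Lipschitz for a constant $H$ independent of $\alpha,A,m,h,P,\kappa$.

**Lemma 3.** *There are $\alpha$ and $A$, independent of $m,h,P,\kappa$, such that:*

*(i) if $\hat y$ is a witness, then $\tilde J^K(0,y)\le J_*+\delta$;*

*(ii) if $\tilde J^N(x,y)<\Psi_*-\delta$, then $x\in\mathcal X$ and $\hat y$ is a near witness.*

*Proof.* (i) Let $\psi_i=\max\{0,\ell_i,c_i\}$, so that $c_{i,k}\le\psi_i\le\phi_i$. Then $M_1\psi_i$ lies between $f_i$ and its tangent at the $k$-th iterate, and so has the same value and gradient there as $f_i$. Adaptation on $M_1\psi_i$ from $0$ therefore ends with loss $F_i^K(0)$.

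Regard $\psi_i$ as a function of $w=(x,y')$ that ignores $y'$, and put $w^0=(0,y)$. Because $\hat y$ is a witness,
$$|\tilde\phi_i(w)-\psi_i(w)|\le\alpha\|w-w^0\|.$$
The adaptation trajectories of $\tilde f_i$ and $M_1\psi_i$ from $w^0$ stay within distance $KH$ of $w^0$. At any such point $w$, the two proximal points $p,p'$ lie within $H$ of $w$. Thus $\tilde\phi_i$ and $\psi_i$ differ by at most $\zeta=\alpha(K+1)H$ at both $p$ and $p'$.

It follows that the two envelopes differ by at most $\zeta$ at $w$. Adding the strong convexity inequalities of the two proximal problems gives $\|p-p'\|^2\le2\zeta$, so their gradients differ by at most $\sqrt{2\zeta}$. A gradient step on $M_1\psi_i$ is nonexpansive, so the final iterates differ by at most $K\sqrt{2\zeta}$. Hence
$$|\tilde F_i^K(w^0)-F_i^K(0)|\le\zeta+HK\sqrt{2\zeta},$$
which is less than $\delta$ for small $\alpha$.

(ii) Take $\alpha$ small enough that also $\alpha NH<\delta$ and $\alpha NH+\alpha^2/2<1$. Then take
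$$A>\max\Big\{B,\ \max_i\max_{\mathcal X}c_i+(N+1)H^2\Big\}.$$

Let $w=(x,y)$ satisfy $\tilde J^N(w)<\Psi_*-\delta$. Since the losses are nonnegative, $\tilde F_n^N(w)<n\Psi_*$. Moreover, $\tilde f_n\ge Q_n-\alpha^2/2$, and adaptation moves by at most $NH$. Therefore
$$Q_n(w)\le\tilde F_n^N(w)+\alpha NH+\alpha^2/2<B.$$
This shows that $x\in\mathcal X$ and $P(\hat y)<\kappa$.

Suppose that $h(\hat y)\le-\kappa$. By the choice of $A$, the third branch of (7) is negative on the ball of radius $(N+1)H$ about $w$. It is therefore inactive on this ball, which contains the proximal points of all adaptation iterates.

Every gradient used by device $i$ is then a convex combination of $(u_i,0)$ and a vector of norm at most $\alpha$. So each step lowers $\ell_i$ by at most $\eta\|u_i\|^2+\alpha H$. Since $\tilde f_i\ge\ell_i-\frac12\|u_i\|^2$ and $\lambda=2N\eta$,
$$\begin{aligned}\tilde F_i^N(w)&\ge\ell_i(x)-\frac{1+\lambda}2\|u_i\|^2-\alpha NH\\&=M_\lambda f_i(\bar x)+\langle u_i,x-\bar x\rangle-\alpha NH.\end{aligned}\tag{8}$$

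Let $\hat\Psi(x)$ be $\Phi_\gamma$ applied to the $n$ tangents $M_\lambda f_i(\bar x)+\langle u_i,x-\bar x\rangle$. It is convex, and $|\hat\Psi(x)-\Psi(x)|\le\frac12\|x-\bar x\|^2$. If $\hat\Psi(x)<\Psi(\bar x)$, a short step from $\bar x$ toward $x\in\mathcal X$ would decrease $\Psi$, which is impossible. Thus (8) gives
$$\tilde J^N(w)\ge\Psi(\bar x)-\alpha NH>\Psi_*-\delta,$$
a contradiction. $\square$

*Proof of Theorem 2.* By Lemma 3, it suffices to find pairs $(h,P)$ that have a witness, but for which finding a near witness is hard. We use the spherical cap bound [24]: if $\omega$ is uniform on the unit sphere of $\mathbb R^m$ and $y\neq0$, then
$$\Pr\big[\langle\omega,y\rangle\ge\|y\|/2\big]\le e^{-m/8}.\tag{9}$$

**(a)** Take $\kappa=1/4$, $P(y)=\max\{0,\|y\|-1\}$, and
$$h_0(y)=\tfrac12\max\{1,\|y\|\}-1,\qquad h_\omega(y)=\max\{h_0(y),\langle\omega,y\rangle-1\}.$$
The unit vector $\omega$ is a witness for $(h_\omega,P)$. Every near witness lies in the closed set
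$$C_\omega=\big\{y:\langle\omega,y\rangle\ge\tfrac12\max\{1,\|y\|\}\big\}.$$

We claim that the tasks built from $h_\omega$ and from $h_0$ agree wherever $\hat y\notin C_\omega$. For $h_0$, each $\tilde\phi_i$ depends on $y$ through a nondecreasing function of $\|y\|$. The proximal point of $(x,y)$ therefore has second component $ty$ for some $t\in[0,1]$. If $\hat y\notin C_\omega$, then $t\hat y\notin C_\omega$, so $h_\omega(t\hat y)=h_0(t\hat y)$. Since $h_\omega\ge h_0$ everywhere, the two envelopes are equal at $(x,y)$, as claimed.

Fix the randomness of an algorithm with $T$ queries, and run it on the tasks built from $h_0$. Its queries and its output are independent of $\omega$. By (9), with probability at least $1-(T+1)e^{-m/8}$, all of them have $\hat y\notin C_\omega$. In that event the run on $h_\omega$ is identical, and it fails. Hence $(T+1)e^{-m/8}\ge2/3$.

**(b)** Choose a maximal set of unit vectors $\omega_1,\dots,\omega_M$ with pairwise inner products at most $1/2$. Their caps cover the sphere, so $M\ge e^{m/8}$ by (9). Given $\mathcal A,\mathcal B\subseteq\{1,\dots,M\}$, take $\kappa=1/4$ and
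$$h(y)=\max\Big\{0,\max_{j\in\mathcal A}\langle\omega_j,y\rangle\Big\}-1,\qquad P(y)=\operatorname{dist}\big(y,\operatorname{conv}(\{0\}\cup\{\omega_j:j\in\mathcal B\})\big).$$
If $j\in\mathcal A\cap\mathcal B$, then $\omega_j$ is a witness. At a near witness $y$, some $j\in\mathcal A$ has $\langle\omega_j,y\rangle>3/4$. Every such $j$ lies in $\mathcal B$, since otherwise $\langle\omega_j,y\rangle\le1/2+P(y)<3/4$.

Alice, who knows $\mathcal A$, simulates the server and devices $1,\dots,n-1$. Bob, who knows $\mathcal B$, simulates device $n$, whose loss $M_1Q_n$ does not involve $h$. They stop if the protocol exceeds its communication budget. Given the output, Alice looks for $j\in\mathcal A$ with $\langle\omega_j,\hat y\rangle>3/4$ and asks Bob whether $j\in\mathcal B$.

This decides whether the sets intersect, with error at most $1/3$ and $O(\log M)$ additional bits. Randomized set disjointness on a universe of size $M$ requires $\Omega(M)$ bits [25].

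**(c)** Deciding whether a graph with $m$ vertices and edge set $E$ has a cut of size at least $k$, where $1\le k\le|E|$, is NP-complete [26]. Take $\kappa=1/(2|E|)$ and
$$h(y)=\frac1{|E|}\Big(\frac12\sum_{\{j,j'\}\in E}|y_j-y_{j'}|-k\Big),\qquad P(y)=\max\{0,\|y\|_\infty-1\}.$$
If a cut has size $k'\ge k$, then $k/k'$ times its sign vector is a witness. Otherwise, convexity bounds the half-sum by $(k-1)\|y\|_\infty$. In that case $h\le P-2\kappa$, and there is no near witness. Checking whether the output gives a near witness thus decides the cut problem.

The functions $\ell_i,c_{i,k}$ and the numbers $\alpha,A$ do not depend on the graph. We may take $\alpha$ and $A$ rational. We may also round the coefficients of $\ell_i,c_{i,k}$ to nearby rationals, because the estimates in Lemma 3 have slack and use these functions only on a bounded set. The tasks then have polynomial-size descriptions, and their values and gradients are computable by convex quadratic programming.

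Finally, we can take $D=A/(\alpha\kappa)$ in (a) and (b), and $D=A\sqrt m/(\alpha\kappa)$ in (c). $\square$

## 5 Exact Thresholds in the Applications

We now evaluate Theorems 1 and 2 for the objectives of Section 1.1. Fix $L,\eta,K,N,\gamma$. To attain ratio $\rho\ge1$ is to return, given $D$ and $\epsilon>0$, a point $w$ with
$$J^N(w)\le\rho\min_{\|w'\|\le D}J^K(w')+\epsilon.$$
The ratio is *achievable* if this can be done with queries, communication and time polynomial in $n,d,D,G,1/\epsilon$. It is *hard* if, for some fixed $\epsilon>0$, the lower bounds of Theorem 2 apply. Throughout, $n\ge2$, and $n\ge3$ for the communication bound.

A base instance with $\Psi_*>\rho J_*$ proves that $\rho$ is hard: choose $\delta$ and $\epsilon$ with $\rho(J_*+\delta)+\epsilon<\Psi_*-\delta$.

### 5.1 MAML and Task-Robust MAML

**Theorem 3.** *Under Assumptions 1 and 2, every ratio $1\le\rho<R$ is hard, for every $\gamma\in[0,\infty]$. For $\gamma\in\{0,\infty\}$, the ratio $R$ is achievable.*

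*Proof.* The average and the maximum are homogeneous, so Theorem 1 gives ratio $R$ for them.

For hardness, suppose $R>1$. On the real line, take
$$f_1(x)=\tfrac12(x-r)^2,\qquad f_2(x)=\tfrac12(x+r)^2,\qquad f_3=\dots=f_n=0,$$
with $r>0$ and $w^*=0$. For $i=1,2$,
$$F_i^K(0)=t:=\tfrac12r^2(1-\eta)^{2K},\qquad M_\lambda f_i(0)=\frac{r^2}{2(1+\lambda)}=Rt.$$
The function $\Psi$ is even and convex, so it is minimized at $0$. With $z=(t,t,0,\dots,0)$, we have
$$J_*=\Phi_\gamma(z)>0,\qquad\Psi_*=\Phi_\gamma(Rz).\tag{10}$$
Convexity and $\Phi_\gamma(0)=0$ give $\Psi_*\ge RJ_*>\rho J_*$. $\square$

**Remark 2.** The condition $\eta L<1$ is necessary. If $\eta L\ge1$, the class contains all $L'$-smooth instances with $L'<1/\eta$. Letting $L'\uparrow1/\eta$ shows that every finite ratio is hard.

**Corollary 1.** *For every $K\ge1$ and $0<\eta L<1$, there are four tasks on $\mathbb R^2$ satisfying Assumption 1 whose average MAML objective has a local minimum that exceeds its infimum by any prescribed factor.*

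*Proof.* Apply Lemma 3 to the base instance above, with $n=3$, $N=K$, $\gamma=\infty$ and $2\delta<\Psi_*-J_*$. Use $m=1$, $\kappa=1$, $h(y)=y$ and $P(y)=\max\{0,y\}$. The open set $U=\{\tilde J^K<\Psi_*-\delta\}$ is bounded. It contains the origin, where $\tilde J^K\le J_*+\delta$, while $\tilde J^K=\Psi_*-\delta$ on its boundary.

Add a fourth task, the envelope $M_1$ of $\max\{0,W+sy\}$, where $W>1$. As $s\downarrow0$, its adapted loss tends to $W$ uniformly on the closure of $U$. For small $s$, the four-task average therefore has a local minimum in $U$, with value at least $(W-1)/4$.

At $(0,-W/s)$, the fourth loss is zero. Adaptation does not increase a loss, so the other adapted losses at this point are at most $\psi_i(0)$. These bounds do not depend on $W$, which can be taken arbitrarily large. $\square$

**Remark 3.** Convolving the hard tasks with a smooth probability kernel of small support changes their values and gradients, and hence their adapted losses, uniformly little. So Corollary 1 and Theorem 2(b) also hold for infinitely differentiable tasks with bounded gradients and Lipschitz Hessians. This is the regularity used in stationarity analyses such as [1], [3].

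### 5.2 KL-Regularized Distributionally Robust MAML

**Theorem 4.** *Under Assumptions 1 and 2, let $0<\gamma<\infty$. The ratio $R\,n^{1-1/R}$ is achievable, and every ratio $1\le\rho<\frac13n^{1-1/R}$ is hard.*

*Proof.* Let $\|\cdot\|_p$ denote the $L^p$ norm for the uniform probability on $\{1,\dots,n\}$. For $z\ge0$, put $\chi_i=e^{z_i/\gamma}-1$. Minkowski's inequality and $\|\chi\|_R\le n^{1-1/R}\|\chi\|_1$ give
$$\Phi_\gamma(Rz)=R\gamma\log\|1+\chi\|_R\le R\gamma\log\big(1+n^{1-1/R}\|\chi\|_1\big)\le R\,n^{1-1/R}\,\Phi_\gamma(z).$$
The last step uses $\log(1+as)\le a\log(1+s)$ for $a\ge1$ and $s\ge0$. Theorem 1 now proves the first claim.

For the second claim we may assume $R>1$. In (10), choose $r$ so that $e^{Rt/\gamma}=1+n/2$. Then $\Psi_*=\gamma\log2$, whereas
$$J_*=\gamma\log\Big(1+\frac2n\big((1+n/2)^{1/R}-1\big)\Big)\le\gamma\,(2/n)^{1-1/R}.$$
Hence $\Psi_*/J_*\ge\frac{\log2}2\,n^{1-1/R}>\frac13n^{1-1/R}$. $\square$

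Extra adaptation steps can remove this loss entirely, and the number required does not depend on $n$ or $\gamma$.

**Corollary 2.** *Under Assumptions 1 and 2, let*
$$N^*=\Big\lceil\frac{(1-\eta L)^{-2K}-1}{2\eta L}\Big\rceil.$$
*For every $\gamma\in[0,\infty]$, the ratio $1$ is achievable if $N\ge N^*$, and is hard if $N<N^*$.*

*Proof.* We have $R=1$ exactly when $N\ge N^*$. Apply Theorem 1 in that case and Theorem 3 otherwise. $\square$

For $K=1$ and $\eta L\le(7-\sqrt{17})/8\approx0.3596$, we have $N^*=2$. Two adaptation steps from the output of Algorithm 1 then do as well, up to $\epsilon$, as one step from the best initialization in $\mathcal W$, although that initialization is intractable to find.

## 6 Conclusion

For nonnegative smooth convex tasks, we determined the exact approximation ratio of MAML and of task-robust MAML. We also found the order in $n$ of the ratio for KL-regularized robust MAML, and the exact adaptation budget at which all three optima can be matched. One convex surrogate, built from Moreau envelopes with parameter $2N\eta$, attains all of these bounds. The results concern the worst case over this class. The exact threshold under a fixed strong convexity constant remains open, and we have not proved that the additive term $\nu$ for stochastic adaptation is optimal.
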